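# Exact Conditions for Symmetric Properties in Linear Programs with Positive Objectives

Claude

*Autonomous unpublished manuscript*

Let $(X,\tilde X)$ and $(Y,\tilde Y)$ be separated dual pairs of real linear spaces. Both pairings are written $\langle\cdot,\cdot\rangle$, and all four spaces carry locally convex topologies compatible with them. An *operator* is a linear mapping $A:X\to\tilde Y$ which has an adjoint $A^*:Y\to\tilde X$, so that $\langle A^*y,x\rangle=\langle Ax,y\rangle$. Every continuous linear mapping is an operator, and every operator of finite rank is continuous. A *cone* is always nonvoid, closed and convex. For a cone $\alpha\subseteq X$ we write $\alpha^+$ for the set of all $\xi\in\tilde X$ which are nonnegative on $\alpha$, and similarly in $Y$.

Let $\mathcal P$ and $\mathcal Q$ be nonvoid families of cones in $X$ and $Y$, and let $f\in\tilde X$, $g\in\tilde Y$. With an operator $A$ and with $\alpha\in\mathcal P$, $\beta\in\mathcal Q$ we associate the programs

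$$M(\alpha,\beta):=\sup\{\langle f,x\rangle\mid x\in\alpha,\ Ax+g\in\beta^+\},\tag{1}$$

$$\check M(\alpha,\beta):=\sup\{\langle g,y\rangle\mid y\in\beta,\ A^*y+f\in\alpha^+\}.\tag{2}$$

Their suprema over $\mathcal P\times\mathcal Q$ are denoted by $M(\mathcal P,\mathcal Q)$ and $\check M(\mathcal P,\mathcal Q)$.

Oettli and Yamasaki [8, Theorem 1] gave sufficient conditions for the symmetric property $M(\mathcal P,\mathcal Q)=\check M(\mathcal P,\mathcal Q)$. Their families consist of nonzero subcones of cones $P$, $Q$ with $f\in\operatorname{int}P^+$, $g\in\operatorname{int}Q^+$, and obey two conditions (A.1), (A.2) recalled below. They also assume that each program (1), (2) and its linear programming dual are solvable with equal values. We shall determine exactly which families have the symmetric property for every operator. Our only assumption is the following.

(P.0) On each $\alpha\in\mathcal P$ the functional $f$ is nonnegative and not identically zero, and the same holds for $g$ on each $\beta\in\mathcal Q$.

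Afterwards we treat the second problem of [8], in which $\beta=\alpha$. There we obtain an exact condition when $f,g\in\operatorname{int}P^+$ and the operators have a continuity property which is automatic in finite dimensions.

Assume (P.0), and put

$$m:=\inf\Big\{-\langle Ax,y\rangle\ \Big|\ x\in\bigcup\mathcal P,\ y\in\bigcup\mathcal Q,\ \langle f,x\rangle=\langle g,y\rangle=1\Big\}.\tag{3}$$

Then $m<+\infty$. Let $M_0:=1/m$ if $m>0$, and $M_0:=+\infty$ otherwise.

**Lemma 1.** *Under* (P.0), *both $M(\mathcal P,\mathcal Q)$ and $\check M(\mathcal P,\mathcal Q)$ lie in $[0,M_0]$.*

Proof: The origin is feasible in (1). Let $x$ be feasible with $t:=\langle f,x\rangle>0$, and take $y\in\beta$ with $\langle g,y\rangle=1$. The constraint gives $-\langle A(x/t),y\rangle\le1/t$. Hence $m\le1/t$, that is, $t\le M_0$. Program (2) is handled in the same way. q.e.d.

The conditions on the families are these:

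(G.1) Every $\xi\in\tilde X$ which is positive at some point of $\bigcup\mathcal P$ belongs to $\tilde\alpha^+$ for some $\tilde\alpha\in\mathcal P$.

(G.2) Every $\eta\in\tilde Y$ which is positive at some point of $\bigcup\mathcal Q$ belongs to $\tilde\beta^+$ for some $\tilde\beta\in\mathcal Q$.

**Theorem 1.** *Assume* (P.0). *Then $M(\mathcal P,\mathcal Q)=\check M(\mathcal P,\mathcal Q)$ holds for every operator if and only if* (G.1) *and* (G.2) *hold, and the common value is then $M_0$. More precisely, the following statements are equivalent:*

(a) *Condition* (G.1) *holds.*

(b) *$M(\mathcal P,\mathcal Q)\le\check M(\mathcal P,\mathcal Q)=M_0$ for every operator.*

(c) *$M(\mathcal P,\mathcal Q)\le\check M(\mathcal P,\mathcal Q)$ for every operator of rank at most one.*

Proof: (a)⇒(b). Let $0<t<M_0$, so that $m<1/t$. There are $x,y$ as in (3) with $-\langle Ax,y\rangle<1/t$. This means $\langle A^*(ty)+f,x\rangle>0$. By (G.1) we have $A^*(ty)+f\in\tilde\alpha^+$ for some $\tilde\alpha\in\mathcal P$. Therefore $\check M(\mathcal P,\mathcal Q)\ge\langle g,ty\rangle=t$. Now let $t\to M_0$ and use Lemma 1.

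(b)⇒(c) is obvious.

(c)⇒(a). Let $x\in\alpha\in\mathcal P$ and $\langle\xi,x\rangle>0$. We add to $x$ a small positive multiple of a point of $\alpha$ at which $f$ is positive, and rescale. Thus we may suppose $\langle f,x\rangle=1$. Define

$$Az:=-\langle f-\xi,z\rangle\,g,\qquad\text{so that}\qquad A^*y=-\langle g,y\rangle(f-\xi).$$

Since $\langle f-\xi,x\rangle<1$, there is $t>1$ with $t\langle f-\xi,x\rangle\le1$. Then $A(tx)+g$ is a nonnegative multiple of $g$, whence $M(\mathcal P,\mathcal Q)\ge t>1$. By (c) there are $\tilde\alpha\in\mathcal P$ and $y$ with $s:=\langle g,y\rangle>1$ and $A^*y+f\in\tilde\alpha^+$. Consequently

$$s\xi=(A^*y+f)+(s-1)f\in\tilde\alpha^+,$$

which proves (G.1).

Exchanging $(\mathcal P,f,A)$ with $(\mathcal Q,g,A^*)$ shows that (G.2) governs the opposite inequality. This gives the first assertion. q.e.d.

In the setting of [8], condition (G.1) has a geometric meaning. Let $P\subseteq X$ be a cone with $\operatorname{int}P^+\ne\emptyset$. Fix $e\in\operatorname{int}P^+$, and for cones $\alpha\subseteq P$ put

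$$K:=\{x\in P\mid\langle e,x\rangle=1\},\qquad K_\alpha:=\alpha\cap K.$$

If $h\in\operatorname{int}P^+$, then $h+U\subseteq P^+$ for some symmetric neighborhood $U$ of the origin. So $|\langle u,x\rangle|\le\langle h,x\rangle$ for $u\in U$, $x\in P$. It follows that $h$ is positive on $P\setminus\{0\}$. Taking $h=e$ and using the Alaoglu–Bourbaki theorem, we see also that $K$ is weakly compact. Henceforth topological terms in $X$ refer to the weak topology.

**Theorem 2.** *Let $\mathcal P$ consist of nonzero subcones of a cone $P$ with $\operatorname{int}P^+\neq\emptyset$. Let $K_0$ be the closed convex hull of the sets $K_\alpha$, $\alpha\in\mathcal P$. Then* (G.1) *is equivalent to*

(H) *Every neighborhood of every extreme point of $K_0$ contains $K_\alpha$ for some $\alpha\in\mathcal P$.*

*If $\mathcal P$ is finite, this means that the rays through the extreme points of $K_0$ all belong to $\mathcal P$.*

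Proof: Assume (G.1). Let $x$ be an extreme point of $K_0$ and $W$ an open neighborhood of $x$. We may suppose $K_0\setminus W\ne\emptyset$. By Milman's theorem the extreme points of the closed convex hull of $K_0\setminus W$ lie in $K_0\setminus W$. So $x$ is outside this hull. Separating, and subtracting a multiple of $e$, we get $\xi\in\tilde X$ which is positive at $x$ and negative on $K_0\setminus W$. Since $x\in K_0$, the functional $\xi$ is positive somewhere on $\bigcup\mathcal P$. Thus $\xi\in\tilde\alpha^+$ for some $\tilde\alpha\in\mathcal P$, and then $K_{\tilde\alpha}\subseteq W$.

Assume (H), and let $\xi$ be positive somewhere on $\bigcup\mathcal P$. By the Krein–Milman theorem $\xi$ is positive at an extreme point of $K_0$. Applying (H) to the neighborhood $\{z\mid\langle\xi,z\rangle>0\}$ gives (G.1).

Finally let $\mathcal P$ be finite. If no $K_\alpha$ equals $\{x\}$, pick in each $K_\alpha$ a point other than $x$. A neighborhood of $x$ avoiding these points contains no $K_\alpha$. This yields the last assertion. q.e.d.

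Condition (A.1) of [8] requires that every $\xi\in-\alpha^+$ which vanishes at a nonzero point of $\alpha\in\mathcal P$ lie in $\tilde\alpha^+$ for some $\tilde\alpha\in\mathcal P$. Condition (A.2) is its counterpart for $\mathcal Q$. In the setting of Theorem 2, (A.1) implies (G.1). For if $\xi$ has the maximum $v>0$ on $K_\alpha$, then (A.1) gives $\xi-ve\in\tilde\alpha^+$, whence $\xi\in\tilde\alpha^+$. So Theorem 1 contains [8, Theorem 1]. The converse implication fails: the family of all two-dimensional subcones of $\mathbb R^2_+$ satisfies (H), but violates (A.1) for $\alpha=\mathbb R^2_+$ and $\xi=(0,-1)$.

We pass to the second problem. Let $Y=X$ and $\tilde Y=\tilde X$, and for $\alpha\in\mathcal P$ consider

$$L(\alpha):=\sup\{\langle f,x\rangle\mid x\in\alpha,\ Ax+g\in\alpha^+\},\tag{4}$$

$$\check L(\alpha):=\sup\{\langle g,y\rangle\mid y\in\alpha,\ A^*y+f\in\alpha^+\}.\tag{5}$$

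Let $L(\mathcal P)$ and $\check L(\mathcal P)$ be the suprema over $\mathcal P$. The proof of Theorem 1 is no longer available, because the new cone $\tilde\alpha$ must now contain the point $y$ as well. In place of (P.0) we use

(P.1) All members of $\mathcal P$ lie in a cone $P$ with $f,g\in\operatorname{int}P^+$.

With $e$ and $K$ as before, (P.1) provides a constant $c\geq1$ such that

$$1/c\le\langle f,x\rangle\langle g,y\rangle\le c\qquad\text{for all }x,y\in K.\tag{6}$$

For $t>0$ we set

$$b_t(x,y):=\langle Ax,y\rangle+t^{-1}\langle f,x\rangle\langle g,y\rangle .$$

**Lemma 2.** *Assume* (P.1), *and let $t>0$. Program* (4) *has a feasible point with objective value $t$ if and only if $b_t(x,\cdot)\ge0$ on $K_\alpha$ for some $x\in K_\alpha$. Program* (5) *has such a point if and only if $b_t(\cdot,y)\ge0$ on $K_\alpha$ for some $y\in K_\alpha$.*

Proof: The points $z\in\alpha$ with $\langle f,z\rangle=t$ are the points $z=tx/\langle f,x\rangle$ with $x\in K_\alpha$. For them $\langle Az+g,y\rangle=t\,b_t(x,y)/\langle f,x\rangle$. This proves the first statement, and the second is analogous. q.e.d.

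Under (P.1) the origin is feasible in (4) and (5), so only positive objective values need to be compared.

We call an operator *regular* if $\langle Ax,y\rangle$ is jointly continuous on $K\times K$. Operators of finite rank are regular. In particular all operators are regular when $\dim X<\infty$. The relevant condition on the family is now a local one:

(S) Let $\alpha\in\mathcal P$, $x\in K_\alpha$, $\xi\in-\alpha^+$ and $\langle\xi,x\rangle=0$. Then for every neighborhood $W$ of $x$ and every $\varepsilon>0$ there is $\tilde\alpha\in\mathcal P$ with $K_{\tilde\alpha}\cap W\ne\emptyset$ and $\xi+\varepsilon e\in\tilde\alpha^+$.

**Theorem 3.** *Assume* (P.1). *Then the following statements are equivalent:*

(a) *Condition* (S) *holds.*

(b) *$L(\mathcal P)=\check L(\mathcal P)$ for every regular operator.*

(c) *$L(\mathcal P)\le\check L(\mathcal P)$ for every operator of finite rank.*

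Proof: (a)⇒(b). We use Ky Fan's inequality [4]: if $C$ is a nonvoid compact convex set, and $\varphi:C\times C\to\mathbb R$ is concave in the first variable, lower semicontinuous in the second and zero on the diagonal, then $\varphi(\cdot,y_0)\le0$ for some $y_0\in C$.

Let $t>0$ be the objective value of a feasible point of (4). By Lemma 2 there is $\bar x\in K_\alpha$ with $b_t(\bar x,\cdot)\ge0$ on $K_\alpha$. Since $A$ is regular, Fan's inequality applies to $\varphi(x,y):=b_t(x,y)-b_t(y,y)$. It gives $y_0\in K_\alpha$ such that

$$b_t(x,y_0)\le v:=b_t(y_0,y_0)\qquad\text{for all }x\in K_\alpha.$$

The choice $x=\bar x$ shows that $v\ge0$. The functional $\xi:=b_t(\cdot,y_0)-ve$ lies in $-\alpha^+$ and vanishes at $y_0$.

Let $\varepsilon>0$. By regularity and the compactness of $K$ there is a neighborhood $W$ of $y_0$ such that

$$|b_t(x,y)-b_t(x,y_0)|\le\varepsilon\qquad\text{for all }x\in K,\ y\in K\cap W.$$

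By (S) there are $\tilde\alpha\in\mathcal P$ and $y_1\in K_{\tilde\alpha}\cap W$ with $\xi+\varepsilon e\in\tilde\alpha^+$. For $x\in K_{\tilde\alpha}$ we obtain

$$b_t(x,y_1)\ge\langle\xi,x\rangle+v-\varepsilon\ge-2\varepsilon .$$

Define $s$ by $1/s=1/t+2c\varepsilon$. Then (6) gives $b_s(\cdot,y_1)\ge0$ on $K_{\tilde\alpha}$, and Lemma 2 gives $\check L(\mathcal P)\ge s$. Letting $\varepsilon\to0$ we get $\check L(\mathcal P)\ge t$. Hence $L(\mathcal P)\le\check L(\mathcal P)$. The hypotheses are unaffected when $(f,g,A)$ is replaced by $(g,f,A^*)$, so equality holds.

(b)⇒(c) is obvious.

(c)⇒(a). Let $\alpha$, $x_0$, $\xi$, $W$, $\varepsilon$ be given as in (S). Choose $\zeta_1,\dots,\zeta_n\in\tilde X$ such that $W$ contains every $z$ with $|\langle\zeta_i,z-x_0\rangle|<1$ for all $i$. Put

$$\ell_0:=\xi,\qquad \ell_i:=\zeta_i-\langle\zeta_i,x_0\rangle e\quad(1\le i\le n),\qquad q(x,y):=\sum_{i=0}^n\langle\ell_i,x\rangle\langle\ell_i,y\rangle .$$

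Then $q(x_0,\cdot)=0$, and every $y\in K$ with $q(y,y)<1$ lies in $W$. Consider the operator of finite rank

$$Ax:=\langle\xi,x\rangle e-\langle e,x\rangle\xi-\sum_{i=0}^n\langle\ell_i,x\rangle\ell_i-\langle f,x\rangle g .$$

For this operator

$$b_1(x,y)=\langle\xi,x\rangle-\langle\xi,y\rangle-q(x,y)\qquad\text{for all }x,y\in K.\tag{7}$$

In particular $b_1(x_0,y)=-\langle\xi,y\rangle\ge0$ for $y\in K_\alpha$. Lemma 2 gives $L(\mathcal P)\ge1$, and (c) gives $\check L(\mathcal P)\ge1$.

Let $0<\delta<1$. By Lemma 2 there are $s>0$ with $1/s\le1+\delta/c$, a cone $\tilde\alpha\in\mathcal P$ and a point $y\in K_{\tilde\alpha}$ such that $b_s(\cdot,y)\ge0$ on $K_{\tilde\alpha}$. In view of (6),

$$b_1(x,y)\ge-\delta\qquad\text{for all }x\in K_{\tilde\alpha}.\tag{8}$$

Putting $x=y$ in (7) and (8) we find $q(y,y)\le\delta$. Therefore $y\in W$ and $|\langle\xi,y\rangle|\le\sqrt\delta$. Let $\rho:=\max_{x\in K}q(x,x)^{1/2}$, which does not depend on $\delta$. By (7), (8) and the Cauchy–Schwarz inequality, every $x\in K_{\tilde\alpha}$ satisfies

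$$\langle\xi,x\rangle\ge\langle\xi,y\rangle+q(x,y)-\delta\ge-(1+\rho)\sqrt\delta-\delta .$$

For small $\delta$ the right side is at least $-\varepsilon$, and then $\xi+\varepsilon e\in\tilde\alpha^+$. q.e.d.

For a finite family, (S) says precisely that for each $x\in K$ the set

$$\Sigma(x):=\{\xi\mid\langle\xi,x\rangle=0,\ \xi\in\alpha^+\text{ for some }\alpha\in\mathcal P\text{ containing }x\}$$

satisfies $\Sigma(x)=-\Sigma(x)$. This symmetry clearly implies (S). For the converse, take $W$ disjoint from the members not containing $x$, and take $\varepsilon$ so small that $\xi+\varepsilon e\notin\tilde\alpha^+$ whenever $\xi\notin\tilde\alpha^+$.

Regularity cannot be omitted from (b). Let $X=\tilde X=\mathbb R\times\ell^2$, with the norm topology on $\tilde X$. Let $P:=\{(s,u)\mid\|u\|\le2s\}$ and $e=f=g:=(1,0)$. Let $\mathcal P$ consist of $\alpha_0:=\{(s,u)\mid\|u\|\le s\}$ and of the rays through the points $(1,u)$ with $\|u\|=2$. These points are weakly dense in $K$, so (S) holds. Fix a unit vector $a\in\ell^2$ and define a bounded operator by

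$$\langle A(s,u),(r,w)\rangle:=-\langle u,w\rangle+\tfrac32\,r\,(\langle u,a\rangle-s).$$

The point $(1,a)$ is feasible in (4) for $\alpha_0$, so $L(\mathcal P)\ge1$. If $(r,w)$ is feasible in (5) for $\alpha_0$, evaluating the constraint at $(1,0)$ gives $r\le2/3$. If $r(1,u)$ is feasible in (5) for one of the rays, evaluating it at $(1,u)$ gives $r\le2/5$. Thus $\check L(\mathcal P)\le2/3$.

To cover all operators we return to a condition of [8]:

(D) Each point $x$ of each $\alpha\in\mathcal P$ lies in a cone $\tilde\alpha\in\mathcal P$, $\tilde\alpha\subseteq\alpha$, such that every $\xi\in-\tilde\alpha^+$ vanishing at $x$ vanishes on $\tilde\alpha$.

Under (P.1) this implies (S), and it is strictly stronger. For example, take in $\mathbb R^2_+$ the cone $\{0\}$, the two coordinate rays and the two sectors into which the diagonal divides the quadrant. All sets $\Sigma(x)$ are symmetric, but (D) fails on the diagonal.

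In [8, Theorem 3] the equality $L(\mathcal P)=\check L(\mathcal P)$ is derived from (D) and two further hypotheses. One is the duality theorem, with solvability, for all feasible programs (4), (5). The other is that both suprema over $\mathcal P$ are finite and attained. In the following two cases duality and attainment need not be assumed.

**Theorem 4.** *Let* (D) *hold. Then $L(\mathcal P)=\check L(\mathcal P)$ in each of the following cases:*

(i) (P.1) *holds, and $A$ is any operator.*

(ii) *$\dim X<\infty$, no member of $\mathcal P$ contains a line, and $A,f,g$ are any data with $L(\mathcal P)<+\infty$ and $\check L(\mathcal P)<+\infty$.*

Proof: By symmetry we need only show $L(\mathcal P)\le\check L(\mathcal P)$.

(i) Let $t>0$ be the objective value of a feasible point of (4). For each $x\in K_\alpha$ fix a cone $\alpha_x\subseteq\alpha$ as in (D). Let $\mathcal F$ be the collection of closed convex sets $F\subseteq K_\alpha$ such that

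$$K_{\alpha_x}\subseteq F\ \text{ for all }x\in F,\qquad b_t(x_F,\cdot)\ge0\text{ on }F\ \text{ for some }x_F\in F.\tag{9}$$

By Lemma 2, $K_\alpha\in\mathcal F$. The intersection of a chain in $\mathcal F$ inherits the first property in (9). It also has the second: a cluster point $x^*$ of the net $(x_F)$ lies in the intersection, and $b_t(x^*,y)\ge0$ for each $y$ in the intersection, since $b_t(\cdot,y)$ is continuous. By Zorn's lemma $\mathcal F$ has a minimal element $F$.

A separately continuous bilinear form has a saddle point on a product of nonvoid compact convex sets [11]. So there are $x_0,y_0\in F$ with

$$b_t(x,y_0)\le v:=b_t(x_0,y_0)\le b_t(x_0,y)\qquad\text{for all }x,y\in F.$$

The choice $x=x_F$ shows that $v\ge0$. Put $\xi:=b_t(\cdot,y_0)-ve$ and $F':=\{x\in F\mid\langle\xi,x\rangle=0\}$.

If $x\in F'$, then $\xi$ is nonpositive on $K_{\alpha_x}\subseteq F$ and vanishes at $x$. By (D) it vanishes on $\alpha_x$, so $K_{\alpha_x}\subseteq F'$. Moreover $x_0\in F'$ and $b_t(x_0,\cdot)\ge0$ on $F'$. Hence $F'\in\mathcal F$, and $F'=F$ by minimality. Thus $b_t(\cdot,y_0)=v\ge0$ on $F$, and in particular on $K_{\alpha_{y_0}}$, which contains $y_0$. Lemma 2 gives $\check L(\mathcal P)\ge t$.

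(ii) Let $t<L(\mathcal P)$ be real. Among the members of $\mathcal P$ for which (4) has a feasible point with objective value at least $t$, choose $\alpha$ of least dimension. Let $X_\alpha$ be its linear span, and put

$$Z:=\{x\in X_\alpha\mid Ax+g\in\alpha^+,\ \langle f,x\rangle\ge t\}.$$

This set is convex and meets $\alpha$.

Suppose that some $x\in Z$ lies on the relative boundary of $\alpha$. Then some $\xi\in-\alpha^+$ vanishes at $x$ but not on all of $X_\alpha$. It vanishes on the cone $\tilde\alpha$ which (D) assigns to $x$, so $\dim\tilde\alpha<\dim\alpha$. But $x\in\tilde\alpha$ and $Ax+g\in\alpha^+\subseteq\tilde\alpha^+$, contrary to the choice of $\alpha$. So $Z$ misses the relative boundary of $\alpha$, and convexity gives $Z\subseteq\alpha$.

Fix $z\in Z$. If $d\in X_\alpha$, $Ad\in\alpha^+$ and $\langle f,d\rangle\ge0$, then $z+\lambda d\in Z\subseteq\alpha$ for all $\lambda\ge0$. Since $\alpha$ is closed and $L(\alpha)<+\infty$, we conclude:

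$$d\in X_\alpha,\ Ad\in\alpha^+,\ \langle f,d\rangle\ge0\quad\Longrightarrow\quad d\in\alpha,\ \langle f,d\rangle=0.\tag{10}$$

Let $d\in X_\alpha$ be such that $Ad$ vanishes on $X_\alpha$. Applying (10) to $d$ or to $-d$ gives $\langle f,d\rangle=0$. Then (10) applies to both, so $\pm d\in\alpha$ and $d=0$. The form $\langle Ax,y\rangle$ is therefore nondegenerate on $X_\alpha\times X_\alpha$, and there is $y\in X_\alpha$ such that $A^*y+f$ vanishes on $X_\alpha$.

Given $\eta\in\alpha^+$, choose $d\in X_\alpha$ with $Ad=\eta$ on $X_\alpha$. By (10) we have $\langle f,d\rangle\le0$, so

$$\langle\eta,y\rangle=\langle Ad,y\rangle=-\langle f,d\rangle\ge0 .$$

The bipolar theorem gives $y\in\alpha$. Thus $y$ is feasible in (5), and

$$\langle g,y\rangle=\langle Az+g,y\rangle+\langle f,z\rangle\ge t .$$

Hence $\check L(\mathcal P)\ge t$. q.e.d.

Case (ii) applies to the family of all faces of any pointed cone in $\mathbb R^n$, since (D) holds with the smallest face containing $x$. The duality hypothesis of [8] can fail for such a family. Take the faces of $\alpha:=\{x\in\mathbb R^3\mid x_1,x_3\ge0,\ x_1x_3\ge x_2^2\}$, with

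$$\langle Ax,y\rangle=-x_2y_2-x_3y_3,\qquad\langle f,x\rangle=x_2,\qquad\langle g,y\rangle=y_3 .$$

Feasible points of (4) and (5) satisfy $x_2^2+x_3^2\le x_3$ and $y_2^2+y_3^2\le y_2$ respectively, so (ii) applies. Yet the dual of (4) for $\alpha$ is $\inf\{y_3\mid y\in\alpha,\ y_2=1\}$, which has no solution. On the other hand finiteness cannot be dropped from (ii), as is shown by $X=\mathbb R$, $\mathcal P=\{\{0\},\mathbb R_+\}$, $A=0$, $f=1$, $g=0$.

Our last result specializes Theorem 3 to measures. Let $T$ be a compact Hausdorff space, let $\tilde X:=C(T)$ with the supremum norm, and let $X$ be the space of Radon measures on $T$. Let $P$ be the cone of nonnegative measures and $e:=1$. For a closed set $E\subseteq T$ let $\alpha(E)$ consist of the members of $P$ supported in $E$. Then $\alpha(E)^+$ consists of the functions which are nonnegative on $E$.

**Theorem 5.** *Let $f,g\in C(T)$ be strictly positive, and let $\mathcal E$ be a nonvoid family of nonvoid closed subsets of $T$. The equality*

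$$\begin{aligned}&\sup\Big\{\int f\,d\mu\ \Big|\ E\in\mathcal E,\ \mu\in\alpha(E),\ \int\Phi(s,\cdot)\,d\mu(s)\le g\text{ on }E\Big\}\\ =\ &\sup\Big\{\int g\,d\nu\ \Big|\ E\in\mathcal E,\ \nu\in\alpha(E),\ \int\Phi(\cdot,s)\,d\nu(s)\le f\text{ on }E\Big\}\end{aligned}\tag{11}$$

*holds for every continuous kernel $\Phi:T\times T\to\mathbb R$ if and only if*

(V) *Whenever open sets $G_1,\dots,G_n$ $(n\geq 1)$ all meet one member of $\mathcal E$, some member of $\mathcal E$ meets all of them and is contained in their union.*

Proof: The operators $A\mu:=-\int\Phi(s,\cdot)\,d\mu(s)$ include all operators of finite rank. They are regular, since by the Stone–Weierstrass theorem $\Phi$ is a uniform limit of kernels of finite rank. By Theorem 3 it remains to show that (V) is equivalent to (S) for the family $\{\alpha(E)\mid E\in\mathcal E\}$.

Assume (S), and let $s_i\in G_i\cap E$ with $E\in\mathcal E$. Choose continuous $\varphi_i:T\to[0,1]$ with $\varphi_i(s_i)=1$ and $\varphi_i=0$ outside $G_i$. Apply (S) with

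$$x:=\frac1n\sum_i\delta_{s_i},\qquad\xi:=\max_i\varphi_i-1,\qquad W:=\{\nu\mid\langle\varphi_i,\nu\rangle>0\text{ for all }i\},\qquad\varepsilon:=\tfrac12 .$$

We obtain $\tilde E\in\mathcal E$ which supports a measure in $W$ and on which $\max_i\varphi_i\ge1/2$. This set is as required in (V).

Assume (V), and let $x\in K_{\alpha(E)}$, $\xi$, $W$, $\varepsilon$ be as in (S), with $W$ open. Then $\xi$ vanishes on the support of $x$. The set $W$ contains a convex combination $\sum p_i\delta_{s_i}$ with all $s_i$ in this support. Choose open sets $G_i\ni s_i$ so small that $\xi>-\varepsilon$ on each $G_i$, and that $\sum p_i\delta_{s_i'}\in W$ for every choice of $s_i'\in G_i$. If $\tilde E$ is the set given by (V), then $\alpha(\tilde E)$ is as required in (S). q.e.d.

For finite $T$, condition (V) means that $\mathcal E$ contains all nonvoid subsets of its members. For $T=[0,1]$, the finite unions of nondegenerate closed intervals satisfy (V), although (D) fails at every Dirac measure. The family of all closed intervals violates (V), so for it (11) fails with some continuous kernel.

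The closest earlier work is [8], from which both problems and conditions (A.1), (A.2), (D) are taken. For the family of all nonvoid closed sets, (11) is due to Ohtsuka [9]; Theorem 5 adds the determination of all families for which it holds with continuous kernels. For the faces of $\mathbb R^n_+$, Theorem 4(i) amounts, by Lemma 2, to the known invariance of strict semimonotonicity under transposition, see [2]. The passage between conic programs and games on compact bases is standard, see [3].

Several steps in the proofs also have classical models. The separation step in Theorem 2 is Choquet's lemma on slices [1]. The point $y_0$ in Theorem 3 plays the role of the measure in Kishi's existence theorem for non-symmetric kernels [7]. The reductions in Theorem 4 combine the complementarity step of [8] with the minimality argument from the Krein–Milman theorem, and with ideas on completely mixed games and basic solutions due to Kaplansky [6] and to Shapley and Snow [10]; see [5] for such games on cones. We know of no earlier necessary and sufficient conditions for either symmetric property.

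Two cases are left open here. In the second problem we have not characterized the families which work for all operators, regular or not. And for data satisfying neither (i) nor (ii) of Theorem 4, we do not remove the additional hypotheses of [8, Theorem 3].

## References

[1] G. Choquet: *Lectures on Analysis*, Vol. II, Benjamin, New York, 1969.

[2] R. W. Cottle, J.-S. Pang and R. E. Stone: *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[3] N. Dimou: On the equivalence of zero-sum games and conic programs, arXiv:2302.03066.

[4] K. Fan: A minimax inequality and applications, in: *Inequalities III*, Academic Press, New York, 1972, 103-113.

[5] M. S. Gowda: Completely mixed linear games and irreducibility concepts for Z-transformations over self-dual cones, arXiv:2310.13464.

[6] I. Kaplansky: A contribution to von Neumann's theory of games, *Ann. of Math.* **46** (1945), 474-479.

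[7] M. Kishi: Autour du théorème d'existence par rapport à un noyau non symétrique, *Séminaire de théorie du potentiel* **11** (1966-1967), exposé no. 2, 1-17.

[8] W. Oettli and M. Yamasaki: Symmetric properties in linear programming problems, preprint Nr. 117, Universität Mannheim, 1990.

[9] M. Ohtsuka: Generalized capacity and duality theorem in linear programming, *J. Sci. Hiroshima Univ. Ser. A-I Math.* **30** (1966), 45-56.

[10] L. S. Shapley and R. N. Snow: Basic solutions of discrete games, *Annals of Mathematics Studies* **24** (1950), 27-35.

[11] M. Sion: On general minimax theorems, *Pacific J. Math.* **8** (1958), 171-176.
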